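# Lower bounds on ambiguity reduction and rejection sampling for Hidden Markov Models under context-free constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the probability that a Hidden Markov Model (HMM) emits a word of length $L$ generated by a context-free grammar (CFG). Marzouk and de la Higuera compute it exactly for unambiguous grammars. For ambiguity $O(L^k)$, they approximate it with a rejection sampler whose acceptance rate is $\Omega(L^{-k})$. One could hope to extend both results by first building a better grammar for the given length and the given HMM. We prove unconditional limits on this approach. For every $D\ge2$, we give a fixed grammar of ambiguity $D$ whose words of length $L$ require a grammar of size $2^{\Omega(L)}$ at ambiguity $D-1$. For every integer $k\ge1$, we give a fixed grammar of ambiguity $\Theta(L^k)$ on which, for suitable HMMs, the rate $L^{-k}$ is optimal up to a constant. Optimality holds among all nonnegatively weighted grammars of size at most $2^{L/\log^3L}$ that generate no word outside the language. If such words are allowed, there are still HMMs that force a rate of $O(L^{-0.415k})$. All the bounds follow from one structure theorem for weighted grammars.

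---

Exact inference in an HMM under a grammatical constraint works by summing over derivation trees, so a word is counted as many times as it can be derived. Marzouk and de la Higuera (2022) organize the resulting likelihood problem by the ambiguity of the grammar. They solve it in polynomial time for unambiguous grammars (UCFGs) and prove it NP-hard at ambiguity 2. For polynomial ambiguity, they obtain a fully polynomial randomized approximation scheme (FPRAS) by drawing a word from the overcounted distribution and keeping it with probability inverse to its number of trees. This correction goes back to Karp and Luby (1983) and, for grammars, to Bertoni et al. (2001).

The cost of these algorithms depends on the grammar they receive, while the answer depends only on the words of length $L$ that the HMM can emit. This suggests a question: given $G$, an HMM and $L$, how much can be gained by compiling $G$ into another grammar before running them?

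The classical hierarchy of inherently ambiguous languages (see Wich, 2005) does not answer it. The language $\{a^ib^jc^l: i=j \text{ or } j=l\}$ is inherently ambiguous, yet its words of length $L$ have a UCFG of polynomial size. Amarilli et al. (2025) use compilation of this kind to handle inherently ambiguous languages under product distributions. They also prove #P-hardness for a union of two unambiguous linear languages, which conditionally excludes polynomial-time compilation into UCFGs.

The closest unconditional result is due to Mengel and Vinall-Smeeth (2025). The words of length $2n$ with two $a$'s at distance $n$ have a small CFG, but require a UCFG of size $2^{\Omega(n)}$. The ambiguity of their small grammar is unbounded, and their theorem does not compare intermediate degrees. Arenas et al. (2026) prove a quasi-polynomial lower bound for complementing UCFGs of finite languages. For finite automata, Göös et al. (2022) prove a quasi-polynomial lower bound for the union of two unambiguous automata, and Hromkovič and Schnitger (2009) separate the degrees of polynomial ambiguity when word length is unrestricted. For deterministic decomposable circuits, Bova et al. (2016), building on Sauerhoff (2003), obtain an exponential bound for the disjunction of two decision diagrams. Those diagrams read their variables in different orders, a freedom that grammars do not have.

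In this article we show that every constant degree and every integer polynomial degree of ambiguity can survive compilation at a single length. The guarantees on the acceptance rate then cannot be improved, even by weighted grammars of almost exponential size tailored to the HMM, as long as these stay inside the language. A polynomial loss remains when they do not. To our knowledge, the exponential bound is new already for the step from ambiguity 2 to ambiguity 1. It is out of reach of rectangle arguments for one fixed partition of the positions, where bounded ambiguity can be removed at quasi-polynomial cost (Karchmer et al., 1994).

Our bounds concern grammars and the rejection samplers built from them. They do not exclude other methods, such as the FPRAS of Meel and de Colnet (2026) for counting the words of an arbitrary CFG.

Section 1 describes weighted grammars and proposals. Section 2 gives the structure theorem and applies it to a family of gadgets. Section 3 derives the lower bounds for constant ambiguity, for polynomial ambiguity, and for proposals that leave the language.

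## 1. Weighted grammars, HMMs and proposals

We write $[n]=\{1,\dots,n\}$, $\epsilon$ for the empty word, and $w^R$ for the mirror image of $w$. For $w\in\Sigma^L$ and $I\subseteq[L]$, the restrictions of $w$ to $I$ and to its complement are $w_I$ and $w_{\bar I}$. Logarithms are in base 2 unless indicated.

### 1.1. Weighted context-free grammars

A *weighted grammar* $H$ is a grammar in Chomsky form with a nonnegative real weight on each rule and a nonnegative initial weight on each non-terminal. The weight of a derivation tree is the initial weight of its root times the weights of its rules. We let $f_H(w)$ be the total weight of the trees yielding $w$. The *span* of a node is the interval of positions below it.

The *size* of $H$ is its number of non-terminals. Since every useful non-terminal has a rule, our lower bounds also apply to the number of rules.

A CFG $G$ is the special case with one initial non-terminal and weights in $\{0,1\}$. Then $f_G(w)$ counts derivation trees, $L_G$ denotes the language, and $\phi_G(L)=\max_{w\in\Sigma^L}f_G(w)$ is the ambiguity at length $L$. We write our examples with general rules. The usual conversion, with non-terminals duplicated to keep multiplicities, puts them in Chomsky form without changing $f_G$ on words of length at least 2.

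### 1.2. Rejection sampling in Hidden Markov Models

An HMM $A$ defines a probability distribution $f_A$ on $\Sigma^L$. The likelihood of $G$ is $f_A(L_G\cap\Sigma^L)$. It will be positive in all our instances.

**Definition 1.** A *proposal* for $(G,A,L)$ is a weighted grammar $H$ such that $f_H(w)\ge1$ for every $w\in L_G\cap\Sigma^L$ with $f_A(w)>0$. It is *faithful* if, in addition, $f_H(w)=0$ for every $w\in\Sigma^L\setminus L_G$ with $f_A(w)>0$.

A trial draws $w\in\Sigma^L$ with probability $f_H(w)f_A(w)/Z(H)$, where
$$Z(H)=\sum_{w\in\Sigma^L}f_H(w)f_A(w).$$
It rejects if $w\notin L_G$, and otherwise accepts with probability $1/f_H(w)$. An accepted word follows $f_A$ conditioned on $L_G$, and the acceptance rate is
$$\operatorname{acc}(H)=\frac{f_A(L_G\cap\Sigma^L)}{Z(H)}.\tag{1}$$

Algorithm 1 of Marzouk and de la Higuera is the case $H=G$, for which $\operatorname{acc}(G)\ge1/\phi_G(L)$. Any CFG with the same words of length $L$ as $G$ is a faithful proposal. The threshold 1 in Definition 1 is only a normalization, because the initial weights can be rescaled. We allow $H$ to depend on $A$ and $L$ in any way, and we do not charge for the time needed to find it.

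## 2. The structure of small weighted grammars

### 2.1. Small grammars are noncrossing juntas

A *template* is a word $\tau\in(\Sigma\cup\{\star\})^L$, where $\{0,1\}\subseteq\Sigma$, together with $r\ge1$ *chords* of width $m\ge1$. Chord $j$ is a pair of intervals $X_j<Y_j$ of $m$ positions each. The $2r$ intervals partition the set of positions carrying $\star$. The $i$-th position of $X_j$ from the left and the $i$-th position of $Y_j$ from the right are *partners*.

Two chords *cross* if their intervals alternate, as in $X_j<X_l<Y_j<Y_l$. A set of chords is *noncrossing* if no two of its members cross. A *noncrossing junta* is a function $J:\{0,1\}^r\to\mathbb R$ that is a sum of nonnegative functions, each depending only on the coordinates in some noncrossing set.

Let $A_\tau$ be the HMM that cycles through $L$ states, starting from the first. In state $i$ it emits $\tau_i$, or a fair bit if $\tau_i=\star$. For an emitted word $w$ of length $L$, put
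$$b_j(w)=\langle w_{X_j},(w_{Y_j})^R\rangle \bmod 2 .$$
These $r$ bits are independent, and
$$\mathbb P(b_j=0)=\tfrac12(1+2^{-m}),\tag{2}$$
since $(-1)^{xy}$ has mean $1/2$ for independent fair bits $x,y$. We write $\mathbb E[\,\cdot\mid b]$ for expectation under $A_\tau$ conditioned on $b(w)=b$.

**Theorem 2.** *Let $\tau$ be a template of length $L$ with $r$ chords of width $m$, and let $H$ be a weighted grammar of size $s$. Put*
$$\eta=6r\,(sL^2)^r\,2^{-m/8}.$$
*There is a noncrossing junta $J$ such that, for every $b\in\{0,1\}^r$,*
$$\mathbb E[\min(1,f_H)\mid b]-\eta\ \le\ J(b)\ \le\ \mathbb E[f_H\mid b].$$

The proof is in Appendix A. Approximating rectangles by nonnegative juntas through inner products is an idea of Göös et al. (2016), and we cut derivation trees into rectangles as Mengel and Vinall-Smeeth do. In the theorem of Göös et al., the summands are limited in their number of variables. Here they are limited by the geometry of the chords, so the theorem has content even for $r=2$. It also needs no upper bound on the weights or on the ambiguity of $H$.

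We shall use the following estimate as $L\to\infty$:
$$r\le L^{1/3},\quad m\ge\frac{L}{8r},\quad s\le2^{L/(100r^2)}\qquad\Longrightarrow\qquad\eta=o(1).\tag{3}$$
Indeed, these conditions give $\log\eta\le\log(6r)+2r\log L-(\frac1{64}-\frac1{100})\frac Lr$, and $L/r\ge L^{2/3}$.

### 2.2. Gadgets

Let $\Delta$ consist of $0$, $1$ and the separator "$;$". For $x,y\in\Delta^*$, write $x\sim y$ if
$$x=x^1;\dots;x^t\qquad\text{and}\qquad y^R=y^1;\dots;y^t$$
for some $t\ge1$ and binary words with $|x^l|=|y^l|$, and $\langle x^l,y^l\rangle$ is odd for at least one $l$. A *$D$-gadget* is a word
$$x_1\#\cdots x_D\#\,y_1\#\cdots y_D\#,\qquad x_i,y_i\in\Delta^* .$$
Let $E_i$ be the set of $D$-gadgets with $x_i\sim y_i$.

A deterministic finite automaton can decide $x\sim y$ by reading $x$ and $y^R$ in parallel. A linear grammar for $E_i$ therefore proceeds in three stages. It generates what lies to the left of $x_i$ and to the right of $y_i$. It then generates $x_i$ and $y_i$ from the outside in, simulating the automaton. Finally it generates what lies between them. The symbols $\#$ determine where each stage ends, so this grammar is unambiguous. We also write $E_i$ for its initial symbol.

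Let $\gamma(D,t,m)$ be the template in which every $x_i$ and every $y_i$ is $\star^m;\dots;\star^m$, with $t$ fields. Its length is $2Dt(m+1)$. The $l$-th field of $x_i$ from the left and the $l$-th field of $y_i$ from the right form a chord, and these $t$ chords form *bundle* $i$. Chords in different bundles cross. The relation $x_i\sim y_i$ holds exactly when the bits $b_j$ of bundle $i$ are not all zero.

Suppose that the chords of $\tau$ are those of $n$ disjoint copies of $\gamma(D,t,m)$, so that $r=nDt$. Write $b_{g,i}\in\{0,1\}^t$ for the bits of bundle $i$ in copy $g$, and put
$$N(b)=\prod_{g=1}^n\big|\{i\in[D]:b_{g,i}\ne0\}\big|.$$
We call $\tau$ a *gadget template for $G$* if $f_G(w)=N(b(w))$ for every word $w$ of length $L$ that $A_\tau$ can emit.

**Lemma 3.** *Let $\tau$ be a gadget template for $G$, let $H$ be a proposal for $(G,A_\tau,L)$, and let $\eta$ be as in Theorem 2.*

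1. *If $H$ is faithful, then $\mathbb E[f_H\mid b]\ge(1-\eta)N(b)$ for every $b$. In particular,*
$$\max_{w\in\Sigma^L}f_H(w)\ge(1-\eta)D^n\qquad\text{and}\qquad Z(H)\ge(1-\eta)D^n\big(1-(3/4)^t\big)^n .$$
2. *If $D=2$ and $t=1$, then $Z(H)\ge(1-\eta)(1-2^{-m})^{2n}$, whether or not $H$ is faithful.*

**Proof.** We may assume $\eta<1$. Let $J$ be given by Theorem 2. Since $H$ is a proposal, $J(b)\ge1-\eta$ whenever $N(b)>0$. A noncrossing set meets at most one bundle in each copy. We can therefore write
$$J=\sum_{\rho\in[D]^n}J_\rho,$$
where $J_\rho\ge0$ depends only on the bundles $(g,\rho_g)$, $g\in[n]$.

(1) Faithfulness gives $J(b)=0$ whenever $N(b)=0$. It follows that $J_\rho(b)=0$ as soon as $b_{g,\rho_g}=0$ for some $g$. Indeed, setting all of copy $g$ to zero leaves $J_\rho$ unchanged and makes $N$ vanish.

Fix $b$, and let $\rho$ be one of the $N(b)$ vectors with $b_{g,\rho_g}\ne0$ for all $g$. Obtain $b^\rho$ from $b$ by setting to zero every bundle not selected by $\rho$. By the previous paragraph, $J_{\rho'}(b^\rho)=0$ for all $\rho'\ne\rho$. Since $N(b^\rho)=1$,
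$$J_\rho(b)=J_\rho(b^\rho)=J(b^\rho)\ge1-\eta .$$
Summing over these $\rho$ gives $\mathbb E[f_H\mid b]\ge J(b)\ge(1-\eta)N(b)$.

For the first consequence, take $b=(1,\dots,1)$. For the second, average over $b$. The copies are independent, and by (2) a bundle is zero with probability at most $(3/4)^t$.

(2) Let $\nu$ be the distribution that gives each copy the value $01$ or $10$, uniformly and independently. Then $N=1$ on the support of $\nu$, so $\mathbb E_\nu J\ge1-\eta$. For each $\rho$, the $n$ bits selected by $\rho$ are uniform under $\nu$. Hence each $J_\rho$, and therefore $J$, has the same mean under $\nu$ as under the uniform distribution on $\{0,1\}^{2n}$. By (2), every $b$ has probability at least $(1-2^{-m})^{2n}2^{-2n}$ under $A_\tau$. Thus
$$Z(H)\ge\mathbb E[J(b(w))]\ge(1-2^{-m})^{2n}\,\mathbb E_\nu J .\qquad\blacksquare$$

## 3. Lower bounds along the ambiguity hierarchy

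### 3.1. Each constant degree of ambiguity is exponentially more succinct than the previous one

For $D\ge2$, let $G_D$ be the linear grammar
$$S\to\diamond S\mid E_1\mid\cdots\mid E_D,$$
where $\diamond$ is a padding letter. It has five terminal symbols and ambiguity $D$.

**Theorem 4.** *Let $D\ge2$.*

1. *Let $L\ge4D$. Every CFG $H$ with $L_H\cap\Sigma^L=L_{G_D}\cap\Sigma^L$ and $\phi_H(L)\le D-1$ has size at least $2^{L/(16D^2)}/(6L^2)$.*
2. *For every $\delta>0$ there is $c>0$ such that, for all large $L$, some HMM with $L$ states forces $\operatorname{acc}(H)\le(1+\delta)/D$ on every faithful proposal $H$ for $G_D$ of size at most $2^{cL}$.*
3. *For all large $L$ there is an HMM $A$ with $L$ states such that every UCFG of size at most $2^{L/400}$ disagrees with $G_2$ on a subset of $\Sigma^L$ of probability at least $1/4-o(1)$ under $A$.*

The proof is in Appendix B. Every subset of $\Sigma^L$ has a UCFG of size $2^{O(L)}$, so the first item is optimal up to the constant in the exponent. The second matches the guarantee $\operatorname{acc}(G_D)\ge1/D$. The third says that a small UCFG cannot even approximate this language of ambiguity 2. On the HMM used there, accepting every word already has error $1/4+o(1)$.

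### 3.2. The acceptance rate for polynomial ambiguity is optimal among faithful proposals

Concatenating $\log L$ gadgets gives about $L$ derivation trees. But a fixed grammar that concatenates gadgets freely is exponentially ambiguous. To avoid this, we make the word carry a list of the permitted choices, and we let the grammar select one entry of the list.

Read the new letters $a_1,a_2$ as "push 1" and "push 2", and the new letter $p$ as "pop". With $E_1,E_2$ defined for $D=2$, let $W_k$ be the grammar
$$
\begin{aligned}
S&\to\diamond S\mid(T\,\&)^k, & T&\to Ba_1TE_1\mid Ba_2TE_2\mid BU,\\
B&\to\epsilon\mid a_1BpB\mid a_2BpB, & U&\to\epsilon\mid a_1U\mid a_2U\mid pU .
\end{aligned}
$$
Here $\&$ is a terminal symbol. A word derived from $T$ is a sequence of stack instructions followed by a sequence of gadgets. A derivation stops executing the instructions at some point. The stack content at that point says which of $E_1,E_2$ each gadget must satisfy.

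**Theorem 5.** *Fix an integer $k\ge1$. For all large $L$, we have $(L/16k)^k\le\phi_{W_k}(L)\le L^k$, and the following hold.*

1. *Every CFG $H$ of size at most $2^{L/\log^3L}$ with $L_H\cap\Sigma^L=L_{W_k}\cap\Sigma^L$ satisfies $\phi_H(L)\ge\frac12(L/16k)^k$.*
2. *Some HMM with $L$ states forces $\operatorname{acc}(H)\le4(16k/L)^k$ on every faithful proposal $H$ for $W_k$ of size at most $2^{L/\log^3L}$.*

The proof is in Appendix C.

• **Note.** *This determines the worst-case dependence on $L$ of the number of trials in the FPRAS of Marzouk and de la Higuera. For relative error $\varepsilon$, they use $O(L^{2k}/\varepsilon^2)$ trials. The acceptance frequency over $M$ trials has relative variance at most $1/(M\operatorname{acc}(G))$, so $O(L^k/\varepsilon^2)$ trials suffice by Chebyshev's inequality. Conversely, with $M\le1/(2\operatorname{acc}(H))$ trials, the estimate is zero with probability at least $1/2$. Every proposal covered by item 2 therefore needs $\Omega(L^k)$ trials.*

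### 3.3. A polynomial loss remains for arbitrary proposals

A proposal that leaves the language can be much better than a faithful one. For instance, $f_H=1$ amounts to sampling from the HMM itself, and its acceptance rate is the likelihood. The next theorem gives instances where the likelihood is small and no small grammar does essentially better.

**Theorem 6.** *Fix an integer $k\ge1$. For all large $L$ there is an HMM $A$ with $L$ states such that every proposal $H$ for $(W_k,A,L)$ of size at most $2^{L/\log^3L}$, faithful or not, satisfies*
$$\operatorname{acc}(H)\le(1+o(1))\,f_A(L_{W_k}\cap\Sigma^L)=O\big(L^{-k\log(4/3)}\big).$$

The proof is also in Appendix C. Since $\log(4/3)>0.415$, the exponent in the cost of such a sampler must grow linearly with the degree of ambiguity.

## Conclusion

We asked whether inference in HMMs under context-free constraints can be improved by compiling the grammar for the instance at hand. In the worst case, lowering a constant ambiguity by one costs exponential size. The acceptance rates $1/D$ and $\Theta(L^{-k})$ are optimal among faithful proposals, up to exponential and almost exponential size respectively.

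Two questions remain open. For arbitrary proposals, we have only placed the best exponent of the acceptance rate between $k\log(4/3)$ and $k$. Also, our proof needs nonnegative weights, and it says nothing about signed grammars, which the exact dynamic program can evaluate equally well.

## Appendix A. Proof of Theorem 2

Say that an interval $I\subseteq[L]$ *cuts* a chord if at least $m/2$ of the chord's partner pairs have exactly one position in $I$. A derivation tree cuts a chord if the span of one of its nodes does. We first show that trees must cut chords, and then that a cut chord is almost invisible.

**Lemma 7.** *In a derivation tree with $L$ leaves, the uncut chords form a noncrossing set.*

**Proof.** Take two crossing chords, with intervals $X<X'<Y<Y'$, and mark their $4m$ positions. Descend from the root, always to a child with the most marked positions. Stop at the first node with at most $2m$ of them. Its parent has more than $2m$, so its span $I$ contains more than $m$. Thus $I$ meets either two or three of the four intervals, and these are consecutive.

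If it meets three, it contains the middle one and misses the other interval of the same chord. If it meets two, it contains more than $m/2$ positions of one of them, and again misses the other interval of that chord. In both cases $I$ cuts one of the two chords. $\blacksquare$

**Lemma 8.** *Let $I$ cut chord $j$, and let $g(w)=\min(1,\alpha(w_I)\beta(w_{\bar I}))$ with $\alpha,\beta\ge0$. If $b$ and $b'$ differ only in coordinate $j$, then*
$$\big|\mathbb E[g\mid b]-\mathbb E[g\mid b']\big|\le6\cdot2^{-m/8}.$$

**Proof.** Let $h\ge m/2$ be the number of partner pairs of chord $j$ split by $I$, and put $M=2^h$. Let $u\in\{0,1\}^h$ list their bits inside $I$, and let $v$ list the partner bits. Fix all other bits of $w$. Then $(-1)^{b_j}=\pm(-1)^{\langle u,v\rangle}$ with a fixed sign, and
$$g=\int_0^1\mathbf 1[\alpha(u)\beta(v)>z]\,dz .$$
The matrix $((-1)^{\langle u,v\rangle})_{u,v}$ has orthogonal rows of norm $\sqrt M$. Its sum over any rectangle is therefore at most $M^{3/2}$ in absolute value (Lindsey's lemma).

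Fix $z$ and order the columns $v$ by decreasing $\beta(v)$. In each row, the entries with $\alpha(u)\beta(v)>z$ form an initial segment. Split the columns into consecutive groups of $\lceil M^{3/4}\rceil$, leaving a possibly shorter group at the end. There are at most $M^{1/4}$ full groups. Each initial segment consists of some full groups and at most $M^{3/4}$ further entries. Each full group forms a rectangle with the rows whose segment contains it. Hence
$$\Big|\sum_{u,v}\mathbf 1[\alpha(u)\beta(v)>z]\,(-1)^{\langle u,v\rangle}\Big|\le M^{1/4}M^{3/2}+M\cdot M^{3/4}=2M^{7/4}.$$
Divide by $M^2$, integrate over $z$, and average over the remaining bits of chord $j$. For every fixing of the bits outside chord $j$, we obtain
$$\big|\mathbb E[g\,(-1)^{b_j}]\big|\le2M^{-1/4}\le2\cdot2^{-m/8}.$$

Under that fixing, let $e_a\in[0,1]$ be the mean of $g$ given $b_j=a$. By (2),
$$\mathbb E[g\,(-1)^{b_j}]=\tfrac12(e_0-e_1)+2^{-m-1}(e_0+e_1).$$
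So $|e_0-e_1|\le4\cdot2^{-m/8}+2\cdot2^{-m}\le6\cdot2^{-m/8}$. The bits outside chord $j$ have the same law given $b$ as given $b'$, and averaging over them proves the lemma. $\blacksquare$

**Proof (Theorem 2).** Fix a total order on the intervals of $[L]$. In Chomsky form, distinct non-terminal nodes of a tree have distinct spans. Define the *signature* $\sigma$ of a derivation tree with $L$ leaves as follows:

- if the tree does not cut chord $j$, then $\sigma_j=\bot$;
- otherwise $\sigma_j=(I,V)$, where $I$ is the first span of the tree that cuts chord $j$, and $V$ is the non-terminal with that span.

At most $(1+sL(L+1)/2)^r\le(sL^2)^r$ signatures occur. For each of them, the set $S_\sigma=\{j:\sigma_j=\bot\}$ is noncrossing by Lemma 7. Let $f_\sigma(w)$ be the total weight of the trees of signature $\sigma$ that yield $w$. Then $f_H=\sum_\sigma f_\sigma$ on $\Sigma^L$.

We claim that if $\sigma_j=(I,V)$, then
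$$f_\sigma(w)=\alpha(w_I)\,\beta(w_{\bar I})\qquad\text{for some }\alpha,\beta\ge0.\tag{4}$$
A tree in which $V$ spans $I$ is a pair: a subtree rooted at $V$ yielding $w_I$, and a context yielding $w_{\bar I}$ with a hole $V$ at $I$. Its weight is the product of their weights, where the initial weight is assigned to the context. Having signature $\sigma$ is a conjunction of conditions of two forms: "no node has span $I'$", and "some node has span $I'$ and label $V'$". Such a condition concerns only the subtree if $I'\subseteq I$, and only the context otherwise. The sum over pairs therefore factorizes, which proves (4).

Put $g_\sigma=\min(1,f_\sigma)$. Then
$$\min(1,f_H)\le\sum_\sigma g_\sigma\le f_H.\tag{5}$$
Define
$$J_\sigma(b)=\min\big\{\mathbb E[g_\sigma\mid b']: b'\text{ agrees with }b\text{ on }S_\sigma\big\},\qquad J=\sum_\sigma J_\sigma .$$
Each $J_\sigma$ is nonnegative and depends only on $S_\sigma$, so $J$ is a noncrossing junta. By (4) and Lemma 8, flipping one coordinate outside $S_\sigma$ changes $\mathbb E[g_\sigma\mid b]$ by at most $6\cdot2^{-m/8}$. At most $r$ such flips lead from $b$ to a minimizing $b'$. Hence
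$$\mathbb E[g_\sigma\mid b]-6r\,2^{-m/8}\le J_\sigma(b)\le\mathbb E[g_\sigma\mid b].$$
Summing over $\sigma$ and applying (5) gives the theorem. $\blacksquare$

## Appendix B. Proof of Theorem 4

Given $t\ge1$, put $r=Dt$ and $m=\lfloor L/(2r)\rfloor-1$. Let $\tau$ be $\gamma(D,t,m)$, padded on the left with $\diamond$ to length $L$. This is a gadget template for $G_D$ with $n=1$. For fixed $D,t$ and large $L$, the first two conditions of (3) hold.

(1) Take $t=1$, so that $m\ge1$ and $m\ge L/(2D)-2$. The grammar $H$ is a faithful proposal. Lemma 3 gives $D-1\ge(1-\eta)D$, that is, $\eta\ge1/D$. Its size $s$ therefore satisfies $(sL^2)^D\ge2^{m/8}/(6D^2)$. Since $(6D^2)^{1/D}\le\sqrt{24}$ for $D\ge2$,
$$sL^2\ge\frac{2^{L/(16D^2)}}{2^{1/8}\sqrt{24}}\ge\frac{2^{L/(16D^2)}}6 .$$

(2) Choose $t$ with $(1-(3/4)^t)^{-1}<1+\delta$, and put $c=1/(100r^2)$. By (3), $\eta=o(1)$. By (1) and Lemma 3, for large $L$,
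$$\operatorname{acc}(H)\le\frac1{(1-\eta)\,D\,(1-(3/4)^t)}\le\frac{1+\delta}D .$$

(3) Take $D=2$, $t=1$ and $A=A_\tau$. Then $r=2$, and $\eta=o(1)$ by (3). For a UCFG $H$, the function $f_H$ is the indicator of $L_H$. Put $e(b)=\mathbb E[f_H\mid b]$, so that Theorem 2 gives $e-\eta\le J\le e$. The two chords cross, so $J(b)=J_1(b_1)+J_2(b_2)$. Thus $J(01)+J(10)=J(00)+J(11)$, and
$$e(01)+e(10)\le e(00)+e(11)+2\eta\le e(00)+1+2\eta .$$
The conditional probabilities of disagreement given $b=00,\ 01,\ 10$ are $e(00)$, $1-e(01)$ and $1-e(10)$. Their sum is at least $1-2\eta$. By (2), each of these three values of $b$ has probability at least $1/4-o(1)$. $\blacksquare$

## Appendix C. Proofs of Theorems 5 and 6

We first count the derivation trees of $W_k$. A word derived from $T$ has the form $v\,g_\kappa\cdots g_1$, where $v\in\{a_1,a_2,p\}^*$, $\kappa\ge0$, and the $g_l$ are 2-gadgets. This factorization is unique, because instructions and gadgets use disjoint alphabets and each gadget ends at its fourth $\#$.

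**Lemma 9.** *The trees deriving $v\,g_\kappa\cdots g_1$ from $T$ are in bijection with the prefixes $u$ of $v$ that satisfy the following conditions:*

- *executing $u$ from the empty stack never pops an empty stack;*
- *the resulting stack, read from the bottom, is a word $i_1\cdots i_\kappa$ of length exactly $\kappa$;*
- *$g_l\in E_{i_l}$ for all $l\in[\kappa]$.*

**Proof.** Each recursive rule of $T$ produces one gadget. A tree therefore uses exactly $\kappa$ such rules, followed by $T\to BU$. This gives the sentential form
$$Ba_{i_1}B\cdots Ba_{i_\kappa}B\;U\;E_{i_\kappa}\cdots E_{i_1}.$$
The symbols $B,U,E_1,E_2$ are unambiguous. The symbol $B$ generates the balanced instruction sequences, and $U$ generates all instruction sequences. So a tree amounts to a prefix $u$ of $v$ and a factorization $u=z_0a_{i_1}z_1\cdots a_{i_\kappa}z_\kappa$, with every $z_l$ balanced and every $g_l\in E_{i_l}$. A factorization into balanced words and $\kappa$ pushes exists exactly under the first two conditions. It is then unique, since the displayed pushes are those never popped in $u$. $\blacksquare$

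In a word of length $L$ derived from $S$, the symbols $\diamond$ and $\&$ determine the $k$ factors derived from $T$. By Lemma 9, each has at most $|v|+1\le L$ trees. Hence $\phi_{W_k}(L)\le L^k$.

We now build the templates. Put $v_0=\epsilon$ and $v_\kappa=a_1v_{\kappa-1}p\,a_2v_{\kappa-1}p$. This word describes the depth-first traversal of the complete binary tree of depth $\kappa$, and has length $4(2^\kappa-1)$. Each stack content in $\{1,2\}^\kappa$ is left by exactly one of its prefixes. By Lemma 9, the word $v_\kappa g_\kappa\cdots g_1$ has exactly
$$\prod_{l=1}^\kappa\big|\{i\in\{1,2\}:g_l\in E_i\}\big|\tag{6}$$
trees from $T$.

Given a large $L$ and an integer $t\ge1$ with $t=O(\log\log L)$, put
$$\kappa=\Big\lfloor\log\frac L{8k}\Big\rfloor,\qquad n=k\kappa,\qquad r=2nt,\qquad m=\Big\lfloor\frac L{4r}\Big\rfloor-1 .$$
Consider the template $\big(v_\kappa\,\gamma(2,t,m)^\kappa\,\&\big)^k$. Its instructions and symbols $\&$ occupy at most $4k2^\kappa\le L/2$ positions. Its gadgets occupy $2r(m+1)\le L/2$ positions. Pad it on the left with $\diamond$ to length $L$, and call the result $\tau_t$. By (6), $\tau_t$ is a gadget template for $W_k$ with $n$ copies. Taking $b=(1,\dots,1)$ gives
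$$\phi_{W_k}(L)\ge2^n\ge(L/16k)^k.\tag{7}$$

Since $r=O(\log L\log\log L)$, for large $L$ we have $r\le L^{1/3}$, $m\ge L/(8r)$ and $100r^2\le\log^3L$. By (3), $\eta=o(1)$ uniformly over all grammars of size at most $2^{L/\log^3L}$. In particular, we may assume $\eta\le1/2$.

**Proof (Theorem 5).** The bounds on $\phi_{W_k}$ were obtained above.

(1) Apply the first item of Lemma 3 to $\tau_1$. It gives $\phi_H(L)\ge2^n/2$, and (7) concludes.

(2) Take $t=\lceil\log_{4/3}(2n)\rceil$, which is $O(\log\log L)$, and use the HMM $A_{\tau_t}$. Then $(1-(3/4)^t)^n\ge(1-\frac1{2n})^n\ge\frac12$. Lemma 3 gives $Z(H)\ge2^n/4$. By (1) and (7), $\operatorname{acc}(H)\le4\cdot2^{-n}\le4(16k/L)^k$. $\blacksquare$

**Proof (Theorem 6).** Take $A=A_{\tau_1}$. Since $\eta=o(1)$ and $n2^{-m}=o(1)$, the second item of Lemma 3 gives $Z(H)\ge1-o(1)$. With (1), this is the claimed inequality.

An emitted word belongs to $L_{W_k}$ exactly when none of the $n$ copies has both of its bits equal to zero. By (2) and (7),
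$$f_A(L_{W_k}\cap\Sigma^L)=\Big(1-\tfrac14(1+2^{-m})^2\Big)^n\le(3/4)^n\le(16k/L)^{k\log(4/3)} .\qquad\blacksquare$$
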